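# A Short Proof of Asymptotic Normality for the Pseudo Score in High Dimensional Nonparanormal Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gu, Cao, Ning and Liu (2015) showed that a decorrelated pseudo score built from Kendall's tau is asymptotically normal in a nonparanormal graphical model with $d$ nodes and degree $s$, provided that $s\log d=o(\sqrt n)$. We give a short proof of this theorem, based on one exact matrix identity, one elementary moment inequality and the Berry–Esseen theorem. We also remove three hypotheses: non-degeneracy of the Hájek projection, bounded row sums of the correlation matrix, and bounded row sums of the precision matrix. The same expansion gives their results on local power and confidence intervals. For their confidence subgraph, we show that the stated scaling is insufficient, and we prove validity when $(s+\log n)(\log d)^{3/2}=o(\sqrt n)$.

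## 1 Introduction

An undirected graphical model (Lauritzen, 1996) records which pairs of variables remain dependent given all the others. In the nonparanormal model (Liu et al., 2009), the variables become $N(0,\Sigma)$ after unknown increasing transformations, and the edges are the nonzero off-diagonal entries of $\Theta=\Sigma^{-1}$. Rank correlations give an estimator $\widehat\Sigma$ that does not involve the transformations, and from it one can estimate a sparse $\Theta$ even when $d\gg n$ (Liu et al., 2012; Xue and Zou, 2012).

Gu, Cao, Ning and Liu (2015), henceforth GCNL, developed tests and confidence sets for this model. Their main result, GCNL Theorem 4.7, says that the estimated decorrelated pseudo score for an absent edge is equivalent to its oracle version and is asymptotically normal. Their remaining theorems build on it. The original proof inverts a $d^2\times d^2$ Hessian blockwise, expands $\widehat\Theta^{-1}$ in a Neumann series, and bounds the error of a decorrelation vector of length $d^2-1$. It then proves a central limit theorem for the oracle score, using an imported concentration theorem. This paper gives a shorter argument and makes three contributions.

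First, we replace the whole perturbation analysis by an identity. For every matrix $A=\Theta+\Delta$,
$$A+A^\top-A^\top\widehat\Sigma A=\Theta-\Delta^\top\Sigma\Delta-A^\top(\widehat\Sigma-\Sigma)A. \tag{1.1}$$
No estimated matrix is inverted, and the decorrelation vector needs no separate analysis.

Second, we linearize $\widehat\Sigma$ once, entry by entry, before forming any linear combination. A scalar moment inequality, proved below in a few lines, controls both the linear term and the remainder. Together with (1.1), this gives one expansion, uniform over all entries, that serves for the oracle score, the estimated score, the Wald estimator and the bootstrap.

Third, we examine the hypotheses. The variance lower bound that GCNL assume follows from the Cramér–Rao argument. On the other hand, their confidence subgraph theorem is false under its stated scaling. We give a counterexample and prove a corrected version.

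### 1.1 Further Comparison with Related Work

The left side of (1.1) is the de-sparsified estimator of Janková and van de Geer (2015). Their survey (2018, Section 1.2) contains the shortest argument of this kind that we know, for the sample covariance matrix, and (1.1) is a rearrangement of their decomposition. Their remainder involves $\widehat\Sigma\widehat\Theta-I$, which they control through the optimality conditions of each estimator. Expanding around $\Sigma$ removes that step.

Several papers treat related rank-based statistics. Barber and Kolar (2018) use a similar second-order cancellation in the larger transelliptical model, and allow $\|\Theta\|_1$ to grow. Their proof rests on a sub-Gaussian theorem for sign vectors and a sparse spectral norm bound. We need neither, even when $\|\Theta\|_1$ grows. Neykov et al. (2018) obtain normality for a CLIME-based estimator by verifying the conditions of a general Z-estimation theory. Both papers assume non-degeneracy. Lu et al. (2018) allow generic initial estimators in a time-varying model, using U-processes, and Xu et al. (2016) study a distributed debiased estimator.

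Our individual tools are known. Combining a Taylor expansion of the sine with the projection of Hoeffding (1948) is standard in this literature, including GCNL. The martingale structure of the remainder goes back to Hoeffding (1961), and the moment inequality is that of Rio (2009). The spectral bound in Appendix C.1 appears in Wegkamp and Zhao (2016). The bootstrap argument follows Chernozhukov et al. (2013); see also Chen (2018). The simplification lies in how few steps remain when these tools are applied in the order above.

### 1.2 Organization of the Paper

Section 2 sets up the model, Section 3 writes the statistics of GCNL in matrix form, Section 4 states the results, and Section 5 concludes. Appendices A and B contain the complete proof of the main theorem. Appendix C proves the further results.

### 1.3 Notation

For a matrix $A$, $\|A\|_{\max}$ is the largest absolute entry, $\|A\|_1$ and $\|A\|_\infty$ are the largest absolute column and row sums, and $\|A\|_2$ is the spectral norm. We often use
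$$\|A^\top BA'\|_{\max}\le\|A\|_1\|B\|_{\max}\|A'\|_1. \tag{1.2}$$
The entrywise product is $\odot$, the coordinate vectors are $e_j$, and $\Phi$ is the standard normal distribution function. For a function $\varphi$ of one observation, $\bar\varphi=n^{-1}\sum_i\varphi(X_i)$. We put
$$r=\sqrt{\log d/n}$$
and assume $d\ge3$ and $r\le1$. Limits are taken as $n,d\to\infty$, and the model may change with $n$. "With high probability" means with probability tending to one. Constants $C$ depend only on $M$ and $\nu$ of Assumption 4.1.

## 2 Nonparanormal Graphical Models

Let $X,X',X_1,\dots,X_n$ be independent copies of a vector for which $Z=(f_1(X_{(1)}),\dots,f_d(X_{(d)}))^\top\sim N(0,\Sigma)$. Here $X_{(l)}$ is the $l$-th coordinate of $X$, the $f_l$ are strictly increasing, and $\Sigma$ is a nonsingular correlation matrix. Define matrix-valued functions
$$h_{lm}(x,x')=\frac\pi2\operatorname{sign}[(x_l-x'_l)(x_m-x'_m)]-\arcsin\Sigma_{lm},\qquad g(x)=\mathbb E\,h(x,X').$$
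Their entries are bounded by $\pi$. The classical arcsine formula for Kendall's tau (Kruskal, 1958) states that $\mathbb E\,h(X,X')=0$. The rank-based estimator $\widehat\Sigma_{lm}=\sin(\pi\widehat\tau_{lm}/2)$ can be written as
$$\widehat\Sigma_{lm}=\sin(\arcsin\Sigma_{lm}+U_{lm}),\qquad U=\binom n2^{-1}\sum_{i'<i}h(X_i,X_{i'}). \tag{2.1}$$
With $F_{lm}=(1-\Sigma_{lm}^2)^{1/2}$, put
$$E=\widehat\Sigma-\Sigma,\qquad \Psi(x)=2F\odot g(x),\qquad \xi(x)=\Theta\Psi(x)\Theta,\qquad v_{jk}^2=\mathbb E\,\xi_{jk}(X)^2 .$$
Both $\Psi(X)$ and $\xi(X)$ are centered. Also $\|\Psi\|_{\max}\le2\pi$ and $\|\xi\|_{\max}\le2\pi\|\Theta\|_1^2$.

## 3 Inference for Nonparanormal Graphical Models

Let $\widehat\Theta$ be an initial estimator. As in GCNL we take it to be symmetric, although the proof of Theorem 4.7 does not use this. Every statistic below can be expressed through
$$D(A)=A+A^\top-A^\top\widehat\Sigma A .$$

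### 3.1 Local Graph Inference: The Pseudo Score

Fix $j\ne k$ and consider $H_0:\Theta_{jk}=0$. The oracle score of GCNL is $S_n=b^\top\operatorname{vec}(\widehat\Sigma-\Sigma)$. Their variance parameter is $\sigma^2=b^\top Rb$, where $R=\operatorname{Cov}\{\operatorname{vec}(F\odot g(X))\}$.

The vector $b=(1,-w^{*\top})^\top$ is determined by two requirements: its $(j,k)$ coordinate is one, and $(\Sigma\otimes\Sigma)b$ vanishes in all other coordinates. Since $\Sigma(\Theta e_je_k^\top\Theta)\Sigma=e_je_k^\top$, it equals $\operatorname{vec}(\Theta e_je_k^\top\Theta)/(\Theta_{jj}\Theta_{kk})$. Therefore
$$S_n=\frac{[\Theta E\Theta]_{jk}}{\Theta_{jj}\Theta_{kk}},\qquad 2\sigma=\frac{v_{jk}}{\Theta_{jj}\Theta_{kk}}. \tag{3.1}$$
Let $\check\Theta$ be $\widehat\Theta$ with the tested edge removed, that is, with entries $(j,k)$ and $(k,j)$ set to zero. The estimated score, GCNL (3.8), is
$$\widehat S_n=\frac{[\check\Theta^\top\widehat\Sigma\check\Theta]_{jk}}{\widehat\Theta_{jj}\widehat\Theta_{kk}}. \tag{3.2}$$
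GCNL (3.2) and (3.8) have opposite overall signs. We use the sign of the latter for both scores.

### 3.2 Local Graph Inference: Test and Confidence Interval

With $\widehat F_{lm}=(1-\widehat\Sigma_{lm}^2)^{1/2}$, define the observable quantities
$$\widehat g_i=\frac1{n-1}\sum_{i'\ne i}h(X_i,X_{i'})-U,\qquad \widehat\Psi_i=2\widehat F\odot\widehat g_i,\qquad \widehat\xi_i=\widehat\Theta\widehat\Psi_i\widehat\Theta,\qquad \widehat v_{jk}^2=\frac1n\sum_i\widehat\xi_{i,jk}^2 .$$
This is the centering used in GCNL Appendix C.4; Remark C.2 covers the variant in their main text. Their variance estimator satisfies $2\widehat\sigma=\widehat v_{jk}/(\widehat\Theta_{jj}\widehat\Theta_{kk})$. Their score statistic and Wald estimator are
$$\mathrm{ST}_n=\frac{\sqrt n\,\widehat S_n}{2\widehat\sigma}=-\frac{\sqrt n\,D(\check\Theta)_{jk}}{\widehat v_{jk}},\qquad \widehat\Theta^W_{jk}=\widehat\Theta_{jk}+\frac{D(\widehat\Theta)_{jk}-\widehat\Theta_{jk}}{q_{jk}}, \tag{3.3}$$
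where $q_{jk}=[\widehat\Sigma\widehat\Theta]_{jj}+[\widehat\Sigma\widehat\Theta]_{kk}-1$. We take this derivative from GCNL (C.28), since its indices are misprinted in GCNL (3.11).

### 3.3 Global Graph Inference: Confidence Subgraph

Let $\omega_1,\dots,\omega_n$ be independent $N(0,1)$ variables, independent of the data. Put
$$T^\pm=\max_{j<k}\frac{\pm\sqrt n(\widehat\Theta^W_{jk}-\Theta_{jk})}{\widehat v_{jk}},\qquad W=\max_{j<k}\frac1{\sqrt n}\sum_i\frac{\omega_i\widehat\xi_{i,jk}}{\widehat v_{jk}},$$
and let $c_W(\alpha)$ be the $\alpha$-quantile of $W$ given the data. The subgraph $\widehat G$ contains the edge $(j,k)$ when $\sqrt n|\widehat\Theta^W_{jk}|>c_W(1-\alpha/2)\widehat v_{jk}$.

These are GCNL (3.15) and (3.17) with three repairs. We use $\widehat\Theta^W$ in $T^\pm$, as their surrounding text does. We omit the diagonal, where the variance can vanish. We also double their bootstrap summands, which as printed have variance $1/4$.

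## 4 Theory of Local and Global Inference

### 4.1 The Pseudo Score Under the Null Hypothesis

**Assumption 4.1.** The eigenvalues of $\Sigma$ lie in $[1/\nu,\nu]$, each column of $\Theta$ has at most $s$ nonzero entries, and $\|\Theta\|_1\le M$. Here $\nu$ and $M$ are constants.

In particular $1\le\Theta_{jj}\le\nu$, because $\Theta_{jj}\Sigma_{jj}\ge1$. GCNL also bound $\|\Sigma\|_\infty$, which we do not need.

**Assumption 4.2.** $\|\widehat\Theta-\Theta\|_{\max}=O_{\mathbb P}(r)$ and $\|\widehat\Theta-\Theta\|_1=O_{\mathbb P}(sr)$.

This is GCNL Assumption 4.3. The estimator may depend on the data in any way.

**Assumption 4.3.** $s\log d/\sqrt n\to0$.

**Remark 4.4.** GCNL Assumption 4.5 is printed with $n^{3/2}$ in place of $\sqrt n$. Their Remark 4.6 and equation (B.12) show that Assumption 4.3 is meant. With the printed exponent the theorem would be false, by Proposition 4.12(ii). Note that Assumption 4.3 says $\sqrt n\,sr^2\to0$, and implies $sr\to0$.

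The next result makes a non-degeneracy assumption unnecessary.

**Proposition 4.5.** For $j\ne k$, we have $v_{jk}^2\ge\Theta_{jj}\Theta_{kk}+\Theta_{jk}^2\ge1$. If the eigenvalues of $\Sigma$ lie in $[1/\nu,\nu]$, then the covariance matrices of $(\xi_{jk}(X))_{j<k}$ and $(\Psi_{jk}(X))_{j<k}$ have all eigenvalues at least $\nu^{-2}$.

**Remark 4.6.** GCNL Assumption 4.1 bounds $\lambda_{\min}(R)$ away from zero. It must be read on the coordinates $j<k$, because rows $(j,k)$ and $(k,j)$ of $R$ coincide. In that form it holds automatically, with constant $1/(4\nu^2)$.

We can now state GCNL Theorem 4.7, with fewer hypotheses and an explicit remainder.

**Theorem 4.7.** Under Assumptions 4.1–4.3 and $H_0:\Theta_{jk}=0$,
$$\sqrt n\,\widehat S_n=\sqrt n\,S_n+O_{\mathbb P}\Big(\frac{s\log d}{\sqrt n}\Big)\qquad\text{and}\qquad\frac{\sqrt n\,\widehat S_n}{2\sigma}\rightsquigarrow N(0,1).$$

We standardize the limit $N(0,4\sigma^2)$ because $\sigma$ may change with $n$. One further variance calculation removes the constant $M$.

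**Proposition 4.8.** Theorem 4.7 remains true without the condition $\|\Theta\|_1\le M$.

### 4.2 Power Under Local Alternatives

**Corollary 4.9.** Under Assumptions 4.1–4.3, let $\Theta_{jk}=Kn^{-\eta}$ with constants $K\in\mathbb R$ and $\eta>0$.

1. If $K=0$ or $\eta>1/2$, then $\mathrm{ST}_n\rightsquigarrow N(0,1)$.
2. If $\eta=1/2$, then $\sup_t|\mathbb P(\mathrm{ST}_n\le t)-\Phi(t+K/v_{jk})|\to0$.
3. If $K\ne0$ and $\eta<1/2$, then $|\mathrm{ST}_n|\to\infty$ in probability.

These conclusions hold along every admissible sequence of models. They are therefore uniform over any class on which the assumptions hold uniformly. This gives the size and power statements of GCNL Corollary 4.8 and Theorem 4.10.

### 4.3 Validity of the Confidence Interval

**Corollary 4.10.** Under Assumptions 4.1–4.3, for $j\ne k$ we have $\widehat v_{jk}-v_{jk}=O_{\mathbb P}(sr)$, and
$$\sqrt n(\widehat\Theta^W_{jk}-\Theta_{jk})=-\sqrt n\,\Theta_{jj}\Theta_{kk}S_n+o_{\mathbb P}(1),\qquad \frac{\sqrt n(\widehat\Theta^W_{jk}-\Theta_{jk})}{\widehat v_{jk}}\rightsquigarrow N(0,1).$$

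This is GCNL Theorem 4.11 together with their Corollary 4.12.

### 4.4 Validity of the Confidence Subgraph

**Theorem 4.11.** Suppose that Assumptions 4.1 and 4.2 hold and that $(s+\log n)(\log d)^{3/2}=o(\sqrt n)$. Then, with $G^*$ the true graph,
$$\sup_{\alpha\in(0,1)}\big|\mathbb P(T^\pm\le c_W(\alpha))-\alpha\big|\to0\qquad\text{and}\qquad\liminf_{n\to\infty}\mathbb P(\widehat G\subseteq G^*)\ge1-\alpha .$$

GCNL Theorem 4.14 asserts this under the weaker scaling of Assumption 4.3. That is not possible for a general initial estimator. The maximum can fluctuate on the scale $(\log d)^{-1/2}$, so a bias that is merely $o(1)$ can destroy coverage.

**Proposition 4.12.** Let $\Sigma=I$, $s=d$ and $\widehat\Theta=I+ar\mathbf 1\mathbf 1^\top$, where $a$ is a sufficiently large constant. Then Assumptions 4.1 and 4.2 hold.

(i) If $d=\lfloor\sqrt n/(\log n)^{5/4}\rfloor$, then Assumption 4.3 holds, but $\mathbb P(\widehat G\subseteq G^*)\to0$ for every $\alpha\in(0,1)$.

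(ii) If $d=\lfloor\sqrt n/(\log n)^{3/4}\rfloor$, then $s\log d/n^{3/2}\to0$, but $\sqrt n\,\widehat S_n\to\infty$ in probability.

We do not claim that the $\log n$ term in Theorem 4.11 is necessary. It comes from the Gaussian and bootstrap approximations that we cite, and Aronow and Lopatto (2026) remove it from the former. The restriction it imposes is weaker than the condition $\log^7(dn)=O(n^{1-c})$ required by GCNL Lemma B.12.

## 5 Conclusions

The local theory of GCNL follows from one expansion, $D(A)=\Theta-\bar\xi+O_{\mathbb P}(s\log d/n)$, which holds uniformly over entries for every sufficiently accurate $A$. Its linear term is automatically non-degenerate off the diagonal. The same expansion supports global inference, where a stronger scaling condition is needed.

## A Proof of Theorem 4.7

We use two lemmas, proved in Appendix B. The first linearizes $\widehat\Sigma$.

**Lemma A.1.** There is an absolute constant $C$ such that, with probability at least $1-2d^{-2}$,
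$$\|\bar\Psi\|_{\max}\le Cr\qquad\text{and}\qquad\|E-\bar\Psi\|_{\max}\le Cr^2 .$$

The second transfers this linearization to $D(A)$.

**Lemma A.2.** Under Assumption 4.1, on the event of Lemma A.1, every $A=\Theta+\Delta$ with $\|\Delta\|_1\le1$ satisfies
$$\|D(A)-\Theta+\bar\xi+\Delta^\top\Sigma\Delta\|_{\max}\le Cr(r+\|\Delta\|_1). \tag{A.1}$$
If $A$ is a random matrix with the rates of Assumption 4.2 and $sr\to0$, then
$$\|D(A)-\Theta+\bar\xi\|_{\max}=O_{\mathbb P}(sr^2). \tag{A.2}$$

*Proof of Theorem 4.7.* Under $H_0$, passing from $\widehat\Theta$ to $\check\Theta$ replaces two entries by their true values. Hence (A.2) applies to both $\check\Theta$ and $\Theta$. Both matrices vanish at $(j,k)$ and $(k,j)$, so
$$\widehat\Theta_{jj}\widehat\Theta_{kk}\widehat S_n=-D(\check\Theta)_{jk}=\bar\xi_{jk}+O_{\mathbb P}(sr^2),\qquad \Theta_{jj}\Theta_{kk}S_n=-D(\Theta)_{jk}=\bar\xi_{jk}+O_{\mathbb P}(sr^2).$$
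The two prefactors differ by $O_{\mathbb P}(r)$, the second lies in $[1,\nu^2]$, and $\bar\xi_{jk}=O_{\mathbb P}(n^{-1/2})$. Thus $\widehat S_n-S_n=O_{\mathbb P}(sr^2)$, which is the first claim.

Proposition 4.5 gives $v_{jk}\ge1$, so by (3.1),
$$\frac{\sqrt n\,\widehat S_n}{2\sigma}=\frac1{\sqrt n}\sum_{i=1}^n\frac{\xi_{jk}(X_i)}{v_{jk}}+o_{\mathbb P}(1).$$
The summands are i.i.d., centered, of unit variance and bounded by $2\pi M^2$. By the Berry–Esseen theorem, the distribution function of their normalized sum is uniformly within $O(M^2/\sqrt n)$ of $\Phi$. □

## B Proof of Auxiliary Results for Appendix A

### B.1 Proof of Lemma A.1

*Proof.* Fix $p=2\log d\ge2$. Bounded martingale differences $Y_i$ satisfy
$$\Big\|\sum_iY_i\Big\|_{L^p}^2\le p\sum_i\|Y_i\|_{L^p}^2 . \tag{B.1}$$
To see this, let $S$ be a partial sum that is not almost surely zero, let $Y$ be the next difference, and put $\phi(t)=\|S+tY\|_{L^p}^2$. Conditional Jensen gives $\phi\ge\phi(0)>0$, so $\phi'(0)=0$. Concavity of $x^{2/p}$ and Hölder's inequality give
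$$\phi''(t)\le2(p-1)\|S+tY\|_{L^p}^{2-p}\,\mathbb E\big[|S+tY|^{p-2}Y^2\big]\le2p\|Y\|_{L^p}^2 .$$
Hence $\phi(1)\le\phi(0)+p\|Y\|_{L^p}^2$. This also holds when $S=0$, and (B.1) follows by induction.

Now let $\widetilde h(x,x')=h(x,x')-g(x)-g(x')$, so that
$$U=2\bar g+V,\qquad V=\binom n2^{-1}\sum_{i=2}^n\sum_{i'<i}\widetilde h(X_i,X_{i'}).$$
The entries of $\widetilde h$ are bounded by $3\pi$ and have mean zero in either argument when the other is fixed. Thus each inner sum is a martingale in $i'$, once $X_i$ is included in the filtration. The inner sums are themselves martingale differences in $i$. Applying (B.1) once to $\bar g$ and twice to $V$ gives
$$\|\bar g_{lm}\|_{L^p}\le\pi\sqrt{p/n}\le Cr,\qquad \|V_{lm}\|_{L^p}\le3\pi p\binom n2^{-1/2}\le Cr^2 . \tag{B.2}$$
By Markov's inequality, any collection of at most $d^2$ variables $Y_a$ with $\|Y_a\|_{L^p}\le\kappa$ satisfies
$$\mathbb P\big(\max_a|Y_a|>e^2\kappa\big)\le d^2e^{-2p}=d^{-2}. \tag{B.3}$$
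So with probability at least $1-2d^{-2}$, we have $\|\bar g\|_{\max}\le Cr$ and $\|V\|_{\max}\le Cr^2$. On this event $\|\bar\Psi\|_{\max}$ and $\|U\|_{\max}$ are at most $Cr$.

Finally, Taylor's theorem in (2.1) gives $|E_{lm}-F_{lm}U_{lm}|\le U_{lm}^2/2$. Therefore $|E_{lm}-\bar\Psi_{lm}|\le|V_{lm}|+U_{lm}^2/2\le Cr^2$. □

### B.2 Proof of Lemma A.2

*Proof.* Since $\Sigma\Theta=I$, we have $A^\top\Sigma A=A+A^\top-\Theta+\Delta^\top\Sigma\Delta$, which gives (1.1). The left side of (A.1) therefore equals $\|A^\top EA-\Theta\bar\Psi\Theta\|_{\max}$. By (1.2), this is at most
$$\|\Theta\|_1^2\|E-\bar\Psi\|_{\max}+2\|\Delta\|_1\|E\Theta\|_{\max}+\|\Delta\|_1^2\|E\|_{\max}. \tag{B.4}$$
Lemma A.1 and $\|E\Theta\|_{\max}\le M\|E\|_{\max}$ now give (A.1). For (A.2), add the bound
$$\|\Delta^\top\Sigma\Delta\|_{\max}\le\nu\max_l\|\Delta e_l\|_2^2\le\nu\|\Delta\|_1\|\Delta\|_{\max}=O_{\mathbb P}(sr^2).\qquad\square$$

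### B.3 Proof of Proposition 4.5

*Proof.* Let $B$ be symmetric with zero diagonal. Then $\Sigma+tB$ is a nonsingular correlation matrix for small $t$. The score of $N(0,\Sigma+tB)$ at $t=0$ is
$$\ell=\tfrac12\{Z^\top\Theta B\Theta Z-\operatorname{tr}(\Theta B)\},\qquad\text{with}\quad\mathbb E\ell=0,\quad\mathbb E\ell^2=\tfrac12\operatorname{tr}(B\Theta B\Theta).$$
Differentiate the arcsine formula along this path. Differentiation under the integral is valid because the kernel is bounded and the densities are nonsingular Gaussians. The two observations contribute equally, so $2\,\mathbb E[g_{lm}(X)\ell]=B_{lm}/F_{lm}$ for $l\ne m$. Since $\Psi$ and $B$ have zero diagonals, $\mathbb E[\Psi(X)\ell]=B$.

Consequently $Y=\sum_{j<k}B_{jk}\xi_{jk}(X)=\frac12\operatorname{tr}(B\Theta\Psi(X)\Theta)$ satisfies $\mathbb E[Y\ell]=\mathbb E\ell^2$. Cauchy–Schwarz gives $\mathbb EY^2\ge\mathbb E\ell^2$. Taking $B=e_je_k^\top+e_ke_j^\top$ proves the first claim, which is all that Theorem 4.7 uses.

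For the second claim, let $\sum_{j<k}B_{jk}^2=1$. Then $\nu^{-2}\le\mathbb E\ell^2\le\nu^2$, so $\mathbb EY^2\ge\nu^{-2}$. Moreover, $\sum_{j<k}B_{jk}\Psi_{jk}(X)$ has covariance one with $\ell$, so its variance is at least $1/\mathbb E\ell^2\ge\nu^{-2}$. □

## C Proof of the Remaining Results in Section 4

### C.1 Proof of Proposition 4.8

*Proof.* Sparsity gives $\|\Theta\|_1\le\nu\sqrt s$. By (B.4), the expansion (A.2) remains valid once we show that $\|E\Theta\|_{\max}=O_{\mathbb P}(r)$.

Let $u=\operatorname{sign}(X-X')$. By the arcsine formula and the power series of $\arcsin$, the matrix $\mathbb E\,uu^\top$ is a convex combination of entrywise powers $\Sigma^{\odot m}$ with $m\ge1$. The Schur product theorem gives
$$\nu I-\Sigma^{\odot m}=(\nu I-\Sigma)\odot\Sigma^{\odot(m-1)}\succeq0,$$
so $\mathbb E\,uu^\top\preceq\nu I$.

Fix $l,k$ and put $c_m=F_{lm}\Theta_{mk}$, so that $\|c\|_2\le\nu$. The variable $[\Psi(X)\Theta]_{lk}$ is the centered version of $\pi\,\mathbb E[u_l\,c^\top u\mid X]$. Its variance is thus at most $\pi^2\nu^3$, and it is bounded by $2\pi\nu\sqrt s$. Bernstein's inequality and a union bound give $\|\bar\Psi\Theta\|_{\max}=O_{\mathbb P}(r+\sqrt s\,r^2)$. Lemma A.1 gives $\|(E-\bar\Psi)\Theta\|_{\max}=O_{\mathbb P}(\sqrt s\,r^2)$. Both are $O_{\mathbb P}(r)$, as required.

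The argument of Appendix A now applies with $|\xi_{jk}|\le2\pi\nu^2s$. Changing the prefactor costs $O_{\mathbb P}(rs/\sqrt n)=O_{\mathbb P}(sr^2)$, and the Berry–Esseen error is $O(s/\sqrt n)=o(1)$. □

### C.2 Proof of Corollaries 4.9 and 4.10

For a sequence indexed by the observations, write $|y|_n=(n^{-1}\sum_iy_i^2)^{1/2}$. From now on $\Delta=\widehat\Theta-\Theta$.

**Lemma C.1.** Suppose that Assumptions 4.1 and 4.2 hold and $sr\to0$. With high probability,
$$\max_{j<k}\big\{|\widehat\xi_{jk}-\xi_{jk}|_n+|\widehat v_{jk}-v_{jk}|\big\}\le C(r+\|\Delta\|_1). \tag{C.1}$$
Moreover, $\max_{j<k}|q_{jk}-1|=O_{\mathbb P}(sr)$ and
$$\max_{j<k}|\widehat\Theta^W_{jk}-\Theta_{jk}+\bar\xi_{jk}|=O_{\mathbb P}(sr^2). \tag{C.2}$$

*Proof.* Given $X_i$, each entry of $\widehat g_i+U-g(X_i)$ is an average of $n-1$ independent, centered, bounded variables. Also $|\widehat F_{lm}-F_{lm}|\le|U_{lm}|$, because $\widehat F_{lm}=\cos(\arcsin\Sigma_{lm}+U_{lm})$. Thus (B.1) and (B.2) give $\|\widehat\Psi_{i,lm}-\Psi_{lm}(X_i)\|_{L^p}\le Cr$.

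By Jensen's inequality, $|\widehat\Psi_{lm}-\Psi_{lm}|_n$ obeys the same $L^p$ bound. By (B.3), its maximum over $l,m$ is at most $Cr$ with high probability. The triangle inequality then gives
$$|\widehat\xi_{jk}-\xi_{jk}|_n\le Cr\|\widehat\Theta\|_1^2+2\pi\|\Delta\|_1(\|\widehat\Theta\|_1+M).$$
Likewise, (B.1) and (B.3) give $\max_{j<k}\big||\xi_{jk}|_n^2-v_{jk}^2\big|\le Cr$ with high probability. Since $v_{jk}\ge1$ and $\|\Delta\|_1=o_{\mathbb P}(1)$, (C.1) follows.

Next, the identity $\widehat\Sigma\widehat\Theta-I=\Sigma\Delta+E\widehat\Theta$ shows that $\max_{j<k}|q_{jk}-1|\le2\|\Sigma\Delta\|_{\max}+O_{\mathbb P}(r)$. Here $\|\Sigma\Delta\|_{\max}\le\|\Delta\|_1=O_{\mathbb P}(sr)$. Lemmas A.1 and A.2 give $\|D(\widehat\Theta)-\widehat\Theta\|_{\max}=O_{\mathbb P}(r)$. Hence, uniformly in $j<k$,
$$\widehat\Theta^W_{jk}-D(\widehat\Theta)_{jk}=(q_{jk}^{-1}-1)\{D(\widehat\Theta)_{jk}-\widehat\Theta_{jk}\}=O_{\mathbb P}\big(r\|\Sigma\Delta\|_{\max}+r^2\big). \tag{C.3}$$
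Together with (A.2), this proves (C.2). □

**Remark C.2.** Suppose the kernel in $\widehat g_i$ is centered at $\arcsin[\widehat\Theta^{-1}]_{lm}$ instead of $\arcsin\widehat\Sigma_{lm}$. The off-diagonal entries then change by $O_{\mathbb P}(sr)$ uniformly, because $\|\widehat\Theta^{-1}-\Sigma\|_2=O_{\mathbb P}(sr)$ and $|\Sigma_{lm}|\le1-1/\nu$. The diagonal is irrelevant since $\widehat F_{ll}=0$. The left side of (C.1) thus remains $O_{\mathbb P}(sr)$, which suffices for both corollaries and for Theorem 4.11.

*Proof of Corollary 4.10.* Applying (A.2) to $\Theta$ gives $\Theta_{jj}\Theta_{kk}S_n=\bar\xi_{jk}+O_{\mathbb P}(sr^2)$. As in Appendix A, $\sqrt n\,\bar\xi_{jk}/v_{jk}\rightsquigarrow N(0,1)$. The claims now follow from (C.1) and (C.2). □

*Proof of Corollary 4.9.* Put $t=\widehat\Theta_{jk}=\Theta_{jk}+O_{\mathbb P}(r)$. Expanding $\check\Theta=\widehat\Theta-t(e_je_k^\top+e_ke_j^\top)$ gives
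$$D(\check\Theta)_{jk}=D(\widehat\Theta)_{jk}+t(q_{jk}-1)-t^2\widehat\Sigma_{jk}=\{1+o_{\mathbb P}(1)\}\Theta_{jk}-\bar\xi_{jk}+O_{\mathbb P}(sr^2).$$
By (3.3) and (C.1),
$$\mathrm{ST}_n=\frac{\sqrt n\,\bar\xi_{jk}}{v_{jk}}-\{1+o_{\mathbb P}(1)\}\frac{Kn^{1/2-\eta}}{v_{jk}}+o_{\mathbb P}(1).$$
Since $1\le v_{jk}\le2\pi M^2$, all three cases follow. □

### C.3 Proof of Theorem 4.11

Like GCNL, we cite general approximation results for sums of independent vectors. They are used only here and in Proposition 4.12(i). Parts (a) and (b) below are from Chernozhukov, Chetverikov and Koike (2023; Corollaries 2.1 and 3.1 of the arXiv version). Part (c) is Nazarov's inequality (Chernozhukov et al., 2017, Lemma A.1).

**Lemma C.3.** Let $\zeta_1,\dots,\zeta_n$ be i.i.d. centered vectors in $\mathbb R^N$, with $n,N\ge3$. Suppose their coordinates have unit variance and are bounded by $B$, and their covariance satisfies $\Gamma\succeq\gamma I$ with $\gamma>0$. Let $Y$ be centered Gaussian with covariance $\Gamma$, and put $\rho=B(\log N)^{3/2}\log n/(\gamma\sqrt n)$. For an absolute constant $C_0$:

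(a) The laws of $\sqrt n\,\bar\zeta$ and $Y$ differ by at most $C_0\rho$ on every rectangle.

(b) With probability at least $1-1/N$, the same holds for the conditional law of $n^{-1/2}\sum_i\omega_i(\zeta_i-\bar\zeta)$ in place of the law of $\sqrt n\,\bar\zeta$.

(c) The distribution function $Q$ of $\max_aY_a$ is Lipschitz with constant $C_0\sqrt{\log N}$.

*Proof of Theorem 4.11.* Take $N=\binom d2$ and $\zeta_i=(\xi_{jk}(X_i)/v_{jk})_{j<k}$. By Proposition 4.5, we may take $B=2\pi M^2$ and $\gamma=(\nu B)^{-2}$, so $\rho\to0$. Define
$$T_0^\pm=\max_{j<k}(\mp\sqrt n\,\bar\zeta_{jk}),\qquad W_0=\max_{j<k}\frac1{\sqrt n}\sum_i\omega_i(\zeta_{i,jk}-\bar\zeta_{jk}).$$
By (a) and the symmetry of $Y$, the distribution functions of $T_0^\pm$ are uniformly within $o(1)$ of $Q$. By (b), the conditional distribution function of $W_0$ is uniformly within $o_{\mathbb P}(1)$ of $Q$.

Put $\epsilon=\sqrt n\,sr^2=sr\sqrt{\log d}$. Lemma C.1 and $\|\bar\xi\|_{\max}=O_{\mathbb P}(r)$ give $T^\pm-T_0^\pm=O_{\mathbb P}(\epsilon)$. Given the data, $|W-W_0|$ is at most the largest absolute value of $N$ centered Gaussian variables. Their standard deviations are $|\widehat\xi_{jk}/\widehat v_{jk}-\zeta_{jk}+\bar\zeta_{jk}|_n$, which are uniformly $O_{\mathbb P}(sr)$. The conditional mean of $|W-W_0|$ is therefore $O_{\mathbb P}(\epsilon)$.

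Since $\epsilon\sqrt{\log d}\to0$, part (c) and Markov's inequality transfer both approximations to $T^\pm$ and $W$. The function $Q$ is continuous and strictly increasing. Hence $Q(T^\pm)$ is asymptotically uniform on $[0,1]$, and $\sup_\alpha|Q(c_W(\alpha))-\alpha|=o_{\mathbb P}(1)$. This proves the first claim.

If $\widehat G$ contains a false edge, then $T^+$ or $T^-$ exceeds $c_W(1-\alpha/2)$. A union bound gives the second claim. □

### C.4 Proof of Proposition 4.12

*Proof.* Here $M=\nu=1$, $\|\Delta\|_{\max}=ar$ and $\|\Delta\|_1=asr\to0$. So Assumptions 4.1 and 4.2 hold. We take $a\ge1$; the constants $C$ below do not depend on $a$. Again put $\epsilon=\sqrt n\,sr^2$ and $N=\binom d2$.

(i) We have $\epsilon\asymp(\log n)^{-1/4}$, so Assumption 4.3 holds. Every entry of $\Delta^\top\Sigma\Delta$ equals $a^2sr^2$, and the error in (C.3) is $O_{\mathbb P}(r^2)=o_{\mathbb P}(sr^2)$. By (A.1), with high probability,
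$$-\sqrt n\,\widehat\Theta^W_{jk}\ge\sqrt n\,\bar\xi_{jk}+(a^2-Ca)\epsilon\qquad\text{for all }j<k .$$
For $j<k$, the variables $\xi_{jk}(X)=\pi\{2\Phi(Z_j)-1\}\{2\Phi(Z_k)-1\}$ are uncorrelated, with standard deviation $v=\pi/3$. The maximum of $N$ independent standard normals is $\sqrt{2\log N}+O_{\mathbb P}(\log\log N/\sqrt{\log N})$, and this error is $o_{\mathbb P}(\epsilon)$. Lemma C.3(a) therefore gives $\max_{j<k}\sqrt n\,\bar\xi_{jk}\ge v\sqrt{2\log N}-\epsilon$ with high probability.

Now use (C.1) and $sr\sqrt{\log N}\le C\epsilon$. For $a$ large enough, with high probability,
$$T^-\ge\frac{v\sqrt{2\log N}+(a^2-Ca)\epsilon}{v+Casr}\ge\sqrt{2\log N}+\epsilon .$$
Given the data, $W$ is a maximum of $N$ standard normal variables. A union bound gives
$$c_W(1-\alpha/2)\le\sqrt{2\log(2N/\alpha)}=\sqrt{2\log N}+o(\epsilon).$$
This upper bound also holds for the halved bootstrap statistic printed in GCNL. Thus $\widehat G$ has an edge with high probability, whereas $G^*$ has none.

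(ii) Now $\epsilon\asymp(\log n)^{1/4}\to\infty$. Columns $j$ and $k$ of $\check\Theta-I$ have inner product $a^2(s-2)r^2$. Applying (A.1) to $\check\Theta$ gives, with high probability,
$$\sqrt n\,(1+ar)^2\widehat S_n\ge\sqrt n\,\bar\xi_{jk}+(a^2/2-Ca)\epsilon .$$
For large $a$, the right side tends to infinity in probability. □
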